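\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Ribbons from Independent Coverings: The Guaranteed Hypercontractivity Region, $\ell_m$ Balls, and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

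\begin{document}
\maketitle

\begin{abstract}
Suppose that prescribed subcollections of finite random variables $X_1,\dots,X_n$ become mutually independent after conditioning on any one of $m\ge2$ mutually independent variables. Wang and Gohari used the Zhang--Yeung inequality to find points of the hypercontractivity ribbon under such a hypothesis. We determine all the points that the hypothesis guarantees. They form a polytope described by an explicit linear system, and every other point is excluded by an example with binary $X_i$. The polytope lies in the convex hull of the nonnegative unit $\ell_m$ balls supported on the prescribed subcollections, and it contains $1-1/e$ times this hull. For $m=2$ and $k$-wise conditional independence, the largest guaranteed value of $\sum_i\lambda_i$ is $\sqrt k-O(1/\sqrt k)$, and it equals $\sqrt k$ when $k$ is a perfect square. The $\ell_m$ and square-root inner bounds also hold for scalar and matrix $\Phi$-ribbons, for $\Phi$ in the corresponding subadditivity class.
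\end{abstract}

\section{Introduction}

For finite random variables $X^n=(X_1,\dots,X_n)$, the \emph{hypercontractivity (HC) ribbon} is
\[
\fR(X_1;\dots;X_n)=\Big\{\lambda\in[0,1]^n:\ \sum_{i=1}^n\lambda_iI(U;X_i)\le I(U;X^n)\ \text{ for all }U\Big\}.
\]
Within the nonnegative orthant, it always contains the unit $\ell_1$ ball, and for independent variables it is the unit $\ell_\infty$ ball. Wang and Gohari \cite{WG} asked what partial independence guarantees between these extremes. They showed that $k$-wise independence gives the region $\sum_i\lambda_i\le k$.

They also observed that hidden independence is enough to give nontrivial points. Following Zhang and Yang \cite{ZYa}, call $S,T$ \emph{independent perfect coverings} of $(X_1,X_2)$ if $S$ and $T$ are independent, and $X_1$ and $X_2$ are independent given $S$ and also given $T$. The five-variable form \cite{MMRV} of the Zhang--Yeung inequality \cite{ZY} then puts $(2/3,2/3)$ in the ribbon. For $n$ variables that are pairwise independent given each covering, \cite[Theorem 4]{WG} reaches the total weight $\sum_i\lambda_i=4/3$. With $k$-wise conditional independence, the same argument reaches $2k/(k+1)$, which never exceeds $2$.

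This leads to the question studied here: \emph{exactly which points of the ribbon are forced by $m\ge2$ independent coverings?} We allow any hypergraph of conditionally independent subcollections. Theorem \ref{thm:exact} answers the question for the HC ribbon by a finite linear system. Its main ingredient is a construction that turns any solution of the system into binary random variables satisfying all the independence constraints exactly.

We then describe the shape of the answer. For two coverings and $k$-wise conditional independence, the best total weight is unbounded:
\[
\sqrt k-\frac1{8\lfloor\sqrt k\rfloor+4}\ \le\ \max\sum_i\lambda_i\ \le\ \sqrt k,
\]
with equality on the right for perfect squares (Theorem \ref{thm:sqrt}). For $m$ coverings, the region is the convex hull of the $\ell_m$ balls on the hyperedges, up to a factor that is at least $1-1/e$ and tends to $1$ as $m\to\infty$ (Theorem \ref{thm:ball}). The number of coverings thus interpolates between the $\ell_1$ and $\ell_\infty$ extremes. For $m=2$, the Euclidean ball on a hyperedge is asymptotically exact for vectors with small coordinates (Theorem \ref{thm:euclid}). These inner bounds hold for scalar and matrix $\Phi$-ribbons of subadditive $\Phi$-entropies. The outer bounds concern the HC ribbon.

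Finally, we return to the pairwise setting of \cite{WG} and find its exact HC region (Theorem \ref{thm:pair}). The constant $4/3$ is optimal for every $n\ge2$, but two further families of constraints are needed. We also give a multipartite Zhang--Yeung inequality with an optimal leading coefficient (Theorem \ref{thm:zy}).

The closest earlier results are those of \cite{WG} and its sequels \cite{WG2,WG3}. The sequels prove that the convex hull bound for \emph{unconditional} independence structures is optimal for the HC ribbon, and \cite{WG2} derives further ribbon points from a multipartite $\Phi$-version of the Zhang--Yeung inequality. We know of no earlier matching outer bound for coverings. Our inner bounds use the copy argument of \cite{ZY} repeatedly, an idea that goes back to Mat\'u\v s \cite{Mat}. Small-parameter binary distributions with exact conditional independences were used by Kaced and Romashchenko \cite{KR} to study conditional information inequalities.

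\section{Preliminaries}

All alphabets are finite and logarithms are natural. For a vector $a$ and a set $B\subseteq[n]$, write $a(B)=\sum_{i\in B}a_i$. Let $\e_B$ be the incidence vector of $B$, and let $\one=\e_{[n]}$.

\subsection{$\Phi$-ribbon}

Let $\mathscr F$ be the class of smooth, non-affine convex functions $\Phi$ with $1/\Phi''$ concave. Let $\mathscr F_M$ be the matrix subadditivity class of Chen and Tropp \cite{CT}. We treat two cases together:
\begin{itemize}
\item $\Phi\in\mathscr F$, $f$ is scalar, and $\HPhi(f)=\E\Phi(f)-\Phi(\E f)$;
\item $\Phi\in\mathscr F_M$, $f$ is positive semidefinite, and $\HPhi(f)$ is the normalized trace of the same expression.
\end{itemize}
Put $J_f(Y)=\HPhi(\E[f|Y])$. The $\Phi$-ribbon \cite{BG,WG} consists of those $\lambda\in[0,1]^n$ with $\sum_i\lambda_iJ_f(X_i)\le\HPhi(f)$ for all $f=f(X^n)$. It is convex and closed under decreasing coordinates. The scalar case $\Phi(t)=t\log t$ is the HC ribbon. The phrase \emph{every $\Phi$-ribbon} covers both cases above.

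We need two known properties of $J_f$. By Jensen's inequality, $0\le J_f(Y)\le J_f(YZ)\le\HPhi(f)$. Moreover, if $X$ and $Y$ are independent given $Z$, then
\begin{equation}\label{eq:super}
J_f(XZ)-J_f(Z)\le J_f(XYZ)-J_f(YZ).
\end{equation}
This is \cite[Lemma 7(b)]{BG} for scalars and \cite[Lemma 10]{WG} for matrices.

\begin{lemma}\label{lem:chain}
Let $(Y_i)_{i\in F}$ be mutually independent given $S$. There are numbers $a_i\ge0$ such that $J_f(SY_B)\le J_f(S)+a(B)$ for all $B\subseteq F$, with equality for $B=F$. In particular,
\begin{equation}\label{eq:sum}
\sum_{i\in F}\big(J_f(SY_i)-J_f(S)\big)\le\HPhi(f)-J_f(S).
\end{equation}
\end{lemma}
\begin{proof}
Order $F$ and set $a_i=J_f(SY_{\le i})-J_f(SY_{<i})$. For $i\in B$, adjoining $Y_i$ to $S$ and the earlier members of $B$ increases $J_f$ by at most $a_i$, by \eqref{eq:super}. Sum over $i\in B$. The singleton cases give \eqref{eq:sum}.
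\end{proof}

We also use the standard divergence form of the HC ribbon \cite{Nair}. If $X^n\sim p$, then $\lambda\in[0,1]^n$ lies in the HC ribbon if and only if
\begin{equation}\label{eq:KL}
\sum_i\lambda_iD(q_i\|p_i)\le D(q\|p)\qquad\text{for all }q\ll p,
\end{equation}
where $q_i,p_i$ are the marginals. One direction follows by averaging over $U$. For the other, take a binary $U$ with $p_{X^n|U=1}=q$ and let $P(U=1)\to0$.

\subsection{Independent coverings}

Let $\cE$ be a family of nonempty subsets of $[n]$, called hyperedges. Without loss of generality, $\cE$ contains all singletons and all nonempty subsets of its members. Fix $m\ge2$.

\begin{definition}
The tuple $X^n$ is \emph{$(\cE,m)$-covered} if there are mutually independent $S_1,\dots,S_m$ such that, for every $j\in[m]$ and $F\in\cE$, the variables $(X_i)_{i\in F}$ are mutually independent given $S_j$. The \emph{guaranteed ribbon} $\fG_m(\cE)$ is the intersection of the HC ribbons of all $(\cE,m)$-covered tuples.
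\end{definition}

Let $\cB_m(\cE)$ be the convex hull of all $\lambda\ge0$ that satisfy $\|\lambda\|_m\le1$ and are supported in a hyperedge. With exponent $1$ in place of $m$, this set is the simplex. With exponent $\infty$, it is the convex hull of incidence vectors in \cite[Theorem 3]{WG}. We write $m'=m/(m-1)$.

\section{The guaranteed hypercontractivity ribbon}

\subsection{Certificates}

A \emph{profile} is a pair $\ell=(s,a)$ with $s\in[0,\infty)$ and $a\in[0,\infty]^n$. Set $\ell(F)=s+a(F)$. A profile will describe a value of a covering variable that has probability $\epsilon^s$, and given which $X_i=1$ has probability $\epsilon^{a_i}$.

\begin{definition}
A set $\cL$ of profiles is a \emph{certificate} for $w\in\R_+^n$ if the following hold.
\begin{enumerate}[(C1)]
\item Some $\ell=(s,a)\in\cL$ has $ms\le1$ and $\ell(F)\le1$ for all $F\in\cE$.
\item $\ell(\{i\})\ge w_i$ for all $\ell\in\cL$ and $i\in[n]$.
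\item If $\ell=(s,a)\in\cL$, $F\in\cE$ and $\ell(F)<\infty$, then some $\ell'=(s',a')\in\cL$ satisfies
\[
\ell'(F)\le\ell(F),\qquad s+(m-1)s'\le\ell(F).
\]
We call $\ell'$ a \emph{partner} of $\ell$ on $F$.
\end{enumerate}
Let $W_m(\cE)$ be the set of vectors that have a certificate.
\end{definition}

Certificates can be put in a fixed finite form. A \emph{chain} is a sequence $c=(F_1,\dots,F_r)$ of hyperedges with $F_1\supsetneq\dots\supsetneq F_r$. Put $|c|=r$ and $F_c=F_r$. We allow the empty chain $\varnothing$, with $F_\varnothing=[n]$. To each chain assign a profile $\ell_c=(s_c,a_c)$, where $a_{c,i}$ is finite exactly when $i\in F_c$. Consider the linear system
\begin{align}
&ms_\varnothing\le1,\qquad \ell_\varnothing(F)\le1 &&(F\in\cE),\label{eq:L1}\\
&w_i\le\ell_c(\{i\}) &&(i\in F_c),\label{eq:L2}\\
&\ell_d(F)=\ell_c(F),\qquad s_d\le s_c,\qquad s_c+(m-1)s_d\le\ell_c(F) &&(d=(c,F)\text{ a chain}).\label{eq:L3}
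\end{align}
Note that \eqref{eq:L3} implies $ms_d\le\ell_d(F)$.

\begin{lemma}\label{lem:finite}
A vector $w\ge0$ lies in $W_m(\cE)$ if and only if \eqref{eq:L1}--\eqref{eq:L3} has a solution. Consequently $W_m(\cE)$ is a rational polytope.
\end{lemma}
The proof is given in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:exact}
Let $m\ge2$ and $\lambda\in\R_+^n$.
\begin{enumerate}[\rm(i)]
\item If $\langle\lambda,w\rangle\le1$ for all $w\in W_m(\cE)$, then $\lambda$ lies in the HC ribbon of every $(\cE,m)$-covered tuple.
\item If $\langle\lambda,w\rangle>1$ for some $w\in W_m(\cE)$, then there is an $(\cE,m)$-covered tuple of binary variables whose HC ribbon excludes $\lambda$.
\end{enumerate}
Hence $\fG_m(\cE)$ is the rational polytope $\{\lambda\ge0:\langle\lambda,w\rangle\le1\text{ for all }w\in W_m(\cE)\}$.
\end{theorem}
Part (i) is proved in Appendix \ref{app:suff}. We now prove (ii).

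\subsection{The construction}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
Take a solution of \eqref{eq:L1}--\eqref{eq:L3} for $w$. Choose $\delta>0$ so small that $h=1+m(n+1)^2\delta$ is less than $\langle\lambda,w\rangle$. Add $(n+1-|c|)\delta$ to each $s_c$, and add $m(n+1)\delta$ to each finite $a_{c,i}$. All these numbers are now positive, and \eqref{eq:L2} still holds. The other conditions give the strict inequalities
\begin{gather}
ms_\varnothing<h,\qquad \ell_\varnothing(F)<h\qquad(F\in\cE),\label{eq:S1}\\
\ell_d(F)<\ell_c(F),\qquad s_c+(m-1)s_d<\ell_c(F),\qquad ms_d<\ell_d(F)\qquad(d=(c,F)).\label{eq:S2}
\end{gather}

Let $\epsilon>0$ be small. For each chain $c$ and each hyperedge $F\subseteq F_c$, define $\mu(c,F)$ by downward induction on $F$ from
\begin{equation}\label{eq:mu}
\epsilon^h\,\mathbf 1\{c=\varnothing\}+\sum_{G\in\cE:\ F\subseteq G\subseteq F_c}\mu(c,G)=\epsilon^{\ell_c(F)}.
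\end{equation}
Since the $a_{c,i}$ are positive and $h>\ell_\varnothing(F)$, the same induction gives
\[
\mu(c,F)=(1+o(1))\,\epsilon^{\ell_c(F)}\qquad(\epsilon\to0).
\]

Each $S_j$ will take as its value a chain or an extra symbol $*$. Its law will be $\pi(c)=\epsilon^{s_c}$, with the remaining probability on $*$. We distribute the mass of $(S^m,X^n)$ in three steps, adding masses when outcomes coincide.
\begin{enumerate}[(a)]
\item Put mass $\epsilon^h$ on $S^m=(\varnothing,\dots,\varnothing)$, $X^n=\one$.
\item For each nonempty chain $d=(c,F)$, use the value $X^n=\e_F$ as follows. Put mass $\mu(c,F)$ on each of the $m$ tuples $S^m$ that have $c$ in one position and $d$ in the others. Put mass $\mu(d,F)-(m-1)\mu(c,F)$ on $S^m=(d,\dots,d)$.
\item For each value $\sigma$ of $S^m$, add mass at $X^n=0$ until the total mass on $\sigma$ is $\prod_j\pi(\sigma_j)$.
\end{enumerate}
The first inequality in \eqref{eq:S2} makes the masses in (b) positive for small $\epsilon$. The other two, together with \eqref{eq:S1}, show that each mass placed on a tuple $\sigma$ in (a) or (b) is $o(\prod_j\pi(\sigma_j))$. So step (c) is possible, and $S_1,\dots,S_m$ are independent.

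Fix $j$, a chain $c$ and a hyperedge $F\subseteq F_c$. Either $c$ ends in $F$ or $(c,F)$ is a chain, and not both. In each case step (b) gives total mass $\mu(c,F)$ to the event $\{S_j=c,\ X^n=\e_F\}$. When $F\not\subseteq F_c$, it gives this event no mass. By \eqref{eq:mu},
\[
P(X_i=1\text{ for all }i\in F\mid S_j=c)=\prod_{i\in F}\epsilon^{a_{c,i}}\qquad\text{for all }F\in\cE,
\]
where $\epsilon^\infty=0$. The $X_i$ are binary and $\cE$ is closed under taking nonempty subsets, so this is conditional independence on every hyperedge. Given $S_j=*$, all $X_i$ vanish. Thus $X^n$ is $(\cE,m)$-covered.

Finally, $P(X_i=1)=\sum_c\epsilon^{\ell_c(\{i\})}=O(\epsilon^{w_i})$, whereas $P(X^n=\one)\ge\epsilon^h$. If $\lambda$ were in the HC ribbon, then \eqref{eq:KL} for the point mass at $\one$ would give
\[
\langle\lambda,w\rangle\log(1/\epsilon)-O(1)\le h\log(1/\epsilon).
\]
This is false for small $\epsilon$.
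\end{proof}

A single one-parameter certificate now gives a general outer bound.

\begin{proposition}\label{prop:outer}
For every $\cE$ and $m\ge2$, we have $\fG_m(\cE)\subseteq\cB_m(\cE)$.
\end{proposition}
\begin{proof}
Let $\lambda\ge0$ lie outside $\cB_m(\cE)$. By separation and $\ell_m$--$\ell_{m'}$ duality, there is $w\ge0$ with $\langle\lambda,w\rangle>1$ and $C_F:=\sum_{i\in F}w_i^{m'}\le1$ for all $F\in\cE$. After a small perturbation, all $w_i$ are positive. For $\tau>0$, let $\ell_\tau$ be the profile with
\[
s=\frac{\tau^{m-1}}m,\qquad a_i=\frac{m-1}m\cdot\frac{w_i^{m'}}\tau .
\]
The profile $\ell_1$ satisfies (C1), and (C2) is the weighted AM--GM inequality. Given $\tau$ and $F$, put $\tau'=(C_F/\tau)^{1/(m-1)}$. The first coordinate $s'$ of $\ell_{\tau'}$ satisfies $(m-1)s'=a(F)$. Also,
\[
m\big(\ell_\tau(F)-\ell_{\tau'}(F)\big)=\tau^{m-1}+(m-2)\frac{C_F}\tau-(m-1)\big(\tau C_F^{m-2}\big)^{1/(m-1)}\ge0
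\]
by AM--GM for $m-1$ terms. Hence (C3) holds, and Theorem \ref{thm:exact}(ii) excludes $\lambda$.
\end{proof}

\section{Ribbons under independent coverings}

In this section we fix $f=f(X^n)$ and write $w_i=J_f(X_i)$.

\subsection{Special independence structures}

We begin with two coverings. The following lemma applies the copy argument separately to each block of variables.

\begin{lemma}\label{lem:block}
Let $X^n$ be $(\cE,2)$-covered and let $F\in\cE$. There are $s\ge0$ and $a_i\ge0$, $i\in F$, such that $s+a(F)\le\HPhi(f)$ and
\begin{equation}\label{eq:block}
w(B)\le s+|B|\,a(B)\qquad\text{for all }B\subseteq F.
\end{equation}
\end{lemma}
\begin{proof}
Let $s=J_f(S_1)$, and take $a$ from Lemma \ref{lem:chain} with $S=S_1$. For nonempty $B\subseteq F$, put $g=\E[f|S_1X_B]$ and $t=J_g(S_2)$. Then $\HPhi(g)\le s+a(B)$, $J_g(S_1)=s$, and $J_g(X_i)=w_i$ for $i\in B$. Since $S_1$ and $S_2$ are independent, $t\le\HPhi(g)-s\le a(B)$. Applying \eqref{eq:sum} to $g$, conditionally on $S_2$, gives
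\[
w(B)\le\sum_{i\in B}J_g(S_2X_i)\le\HPhi(g)+(|B|-1)t\le s+|B|\,a(B).\qedhere
\]
\end{proof}

For $k\ge2$, let $u=\lfloor\sqrt k\rfloor$ and
\[
\kappa_k=\frac{k+u(u+1)}{2u+1}=\sqrt k-\frac{(\sqrt k-u)(u+1-\sqrt k)}{2u+1}.
\]
Then $0\le\sqrt k-\kappa_k\le1/(8u+4)$. The first values are $\kappa_2=4/3$, $\kappa_3=5/3$ and $\kappa_4=2$.

\begin{theorem}\label{thm:sqrt}
Let $2\le k\le n$, and let $\cE$ consist of all nonempty sets of size at most $k$.
\begin{enumerate}[\rm(i)]
\item If $0\le\lambda_i\le\kappa_k/k$ for all $i$ and $\sum_i\lambda_i\le\kappa_k$, then $\lambda$ lies in every $\Phi$-ribbon of every $(\cE,2)$-covered tuple.
\item If $\sum_i\lambda_i>\sqrt k$, then $\lambda\notin\fG_2(\cE)$. For $k=2,3$, this holds whenever $\sum_i\lambda_i>\kappa_k$.
\end{enumerate}
Thus the maximum of $\sum_i\lambda_i$ on $\fG_2(\cE)$ equals $\kappa_k$ when $k$ is $2$, $3$ or a perfect square.
\end{theorem}
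\begin{proof}
(i) Fix $F$ of size $k$. Averaging \eqref{eq:block} over the subsets of $F$ of size $b$ gives
\[
\frac{w(F)}k\le\frac sb+\frac bk\,a(F)\qquad(1\le b\le k).
\]
Multiply the case $b=u$ by $u((u+1)^2-k)$ and the case $b=u+1$ by $(u+1)(k-u^2)$, and add. The result is
\[
\big(k+u(u+1)\big)\frac{w(F)}k\le(2u+1)\big(s+a(F)\big)\le(2u+1)\HPhi(f).
\]
So $(\kappa_k/k)\e_B$ lies in the ribbon whenever $|B|\le k$. The convex hull of these vectors is the stated region.

(ii) The first assertion follows from Proposition \ref{prop:outer} and Cauchy--Schwarz. For $k=2,3$, put $\alpha=1/(k+2)$. The profiles $(2\alpha,\alpha\one)$ and $(0,3\alpha\one)$ form a certificate for $3\alpha\one=\one/\kappa_k$. Indeed, the first satisfies (C1) and is its own partner on sets of size at least two. The second serves as a partner in all other cases.
\end{proof}

\subsection{General independence structures}

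Define
\[
\beta_m=\max_{0<y\le1}y^{-1/m'}(1-e^{-y}).
\]
Taking $y=1$ gives $\beta_m\ge1-1/e$. Taking $y=1/m$ shows that $\beta_m\to1$.

\begin{theorem}\label{thm:ball}
For every $\cE$ and $m\ge2$,
\[
\beta_m\,\cB_m(\cE)\subseteq\fG_m(\cE)\subseteq\cB_m(\cE).
\]
The set on the left lies in every $\Phi$-ribbon of every $(\cE,m)$-covered tuple.
\end{theorem}
\begin{proof}
The outer bound is Proposition \ref{prop:outer}. For the inner bound, write $h(A)=J_f(X_A)$.

We first prove an inequality of Han's type. Let $A\in\cE$ and $g=\E[f|X_A]$. The coverings are independent, so by \eqref{eq:sum} some $j$ has $J_g(S_j)\le h(A)/m$. Lemma \ref{lem:chain}, applied to $g$ and $S_j$, gives numbers $a_i$ with $a(A)=h(A)-J_g(S_j)$ and $h(A\setminus\{i\})\le h(A)-a_i$. Therefore
\begin{equation}\label{eq:han}
\sum_{i\in A}h(A\setminus\{i\})\le\big(|A|-1/m'\big)h(A).
\end{equation}

Next we claim that for $A\in\cE$ and every positive $\theta\ge\max_{i\in A}w_i$,
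\begin{equation}\label{eq:L}
h(A)\ge L_\theta(A):=\theta\Big(1-\prod_{i\in A}(1-z_i)\Big),\qquad z_i=(w_i/\theta)^{m'}.
\end{equation}
Use induction on $|A|$. We may assume that $\max_Aw_i>0$. As $\theta\to\infty$, $L_\theta(A)$ tends to zero, so it suffices to treat a maximizing $\theta$. If $\theta=\max_Aw_i$, then $L_\theta(A)=\theta\le h(A)$. This always happens when $|A|=1$. Otherwise the derivative in $\theta$ vanishes, which says that
\[
\frac{L_\theta(A)}{m'}=\theta\sum_{i\in A}z_i\prod_{l\in A\setminus\{i\}}(1-z_l)=\sum_{i\in A}\big(L_\theta(A)-L_\theta(A\setminus\{i\})\big).
\]
Thus $L_\theta$ satisfies \eqref{eq:han} with equality at $A$. The induction hypothesis and \eqref{eq:han} give \eqref{eq:L}.

Now let $F\in\cE$ with $w_F=(w_i)_{i\in F}\ne0$. Take $\theta=y^{-1/m'}\|w_F\|_{m'}$, where $0<y\le1$. Then $\sum_{i\in F}z_i=y$, so \eqref{eq:L} gives $h(F)\ge\theta(1-e^{-y})$. Optimizing over $y$, we obtain
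\[
\beta_m\|w_F\|_{m'}\le\HPhi(f).
\]
H\"older's inequality and convexity of the ribbon finish the proof.
\end{proof}

For two coverings, the loss disappears as the coordinates become small. The proof uses the shelf packing of squares due to Moon and Moser \cite{MM}.

\begin{theorem}\label{thm:euclid}
Let $\lambda\in[0,1]^n$ be supported in a hyperedge, and put $y=\|\lambda\|_\infty$. If
\[
\|\lambda\|_2^2\le y^2+(1-y)^2,
\]
then $\lambda$ lies in every $\Phi$-ribbon of every $(\cE,2)$-covered tuple. Conversely, every $\lambda\in\fG_2(\cE)$ has $\|\lambda\|_2\le1$.
\end{theorem}
\begin{proof}
The converse is contained in Proposition \ref{prop:outer}. For the first assertion we may assume $0<y<1$. List the positive coordinates in decreasing order. Cut the list greedily into consecutive blocks $B_1,B_2,\dots$, each as long as possible subject to $\lambda(B_r)\le1$. Let $y_r$ be the first entry of $B_r$.

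Apply \eqref{eq:block} to the set $\{i\in B_r:\lambda_i>t\}$ and integrate over $0<t<y_r$. This gives
\[
\sum_{i\in B_r}\lambda_iw_i\le y_rs+\lambda(B_r)\,a(B_r)\le y_rs+a(B_r).
\]
It therefore suffices to show that $\sum_ry_r\le1$.

If $B_r$ is not the last block, consider its entries after the first, together with the first entry of $B_{r+1}$. They sum to more than $1-y$, and each is at least $y_{r+1}$. These groups of entries are disjoint, so
\[
\|\lambda\|_2^2\ge y^2+(1-y)\sum_{r\ge2}y_r.
\]
The hypothesis now gives $\sum_{r\ge2}y_r\le1-y$.
\end{proof}

\begin{remark}
We have not determined the best constant that can replace $\beta_m$ for all $\cE$. For $m=2$, it is at least $1/\sqrt2$ by Theorem \ref{thm:euclid}, and at most $2/\sqrt5$ by Theorem \ref{thm:pair} below.
\end{remark}

\begin{remark}
The outer bounds do not extend to all $\Phi$. Suppose that all pairs are hyperedges and $\Phi(t)=t^2$ is scalar. Put $g_i=\E[f|X_i]$ and $G=\sum_ig_i$. Then $\Var G\le\Var\E[G|S_j]+\sum_i\Var g_i$ for each $j$. Averaging over the independent $S_j$ gives $\Var G\le m'\sum_i\Var g_i$. Since $\sum_i\Var g_i=\operatorname{Cov}(f,G)$, Cauchy--Schwarz puts $(1-1/m)\one$ in this ribbon for every $n$. In contrast, $\fG_m(\cE)$ contains $t\one$ only if $t\le n^{-1/m}$.
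\end{remark}

\section{Optimality of the multipartite Zhang--Yeung bounds}

\subsection{Pairwise conditional independence}

\begin{theorem}\label{thm:pair}
Let $n\ge2$, and let $\cE$ consist of all singletons and pairs. Then $\fG_2(\cE)$ is the set of $\lambda\ge0$ such that
\[
\sum_l\lambda_l\le\frac43,\qquad 2\lambda_i+\lambda_j\le2\quad(i\ne j),\qquad \lambda_i+\frac14\sum_{l\ne i}\lambda_l\le1\quad(i\in[n]).
\]
\end{theorem}
The proof is given in Appendix \ref{app:pair}.

\begin{remark}
Theorem 4 of \cite{WG} is stated for all $\lambda\in[0,1]^n$ with $\sum_i\lambda_i\le4/3$. Its proof covers the part of this set with $\lambda_i\le2/3$. Theorem \ref{thm:pair} shows that some restriction is necessary, since $(1,1/3,0,\dots,0)$ is not guaranteed. It also shows that the region is larger than the proved part. For example, when $n\ge3$ it contains $(8/9,2/9,2/9,0,\dots,0)$, which is not a convex combination of guaranteed points supported on pairs.
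\end{remark}

\subsection{An unconditional inequality}

Let $C(X_B|S)=\sum_{i\in B}H(X_i|S)-H(X_B|S)$ denote conditional total correlation.

\begin{theorem}\label{thm:zy}
Let $n=k^2$ with $k\ge2$. For arbitrary $U,X^n,S,T$,
\[
\sum_{i=1}^nI(U;X_i)-k\,I(U;X^n)\le k\,C(X^n|S)+C(X^n|T)+k(k-1)I(S;T).
\]
The coefficient of $I(U;X^n)$ cannot be made smaller than $k$, even if the right side is multiplied by an arbitrary constant.
\end{theorem}
\begin{proof}
Only the laws of $(U,X^n)$ and $(X^n,S,T)$ appear, so we may assume $U\to X^n\to ST$. Partition $[n]$ into $k$ blocks of size $k$. For a block $B$, let $V$ have the same joint law with $(S,X_B)$ as $U$ does, with $V\to SX_B\to T$. Then
\begin{align*}
\sum_{i\in B}I(U;X_i)&\le(k-1)I(V;T)+I(V;TX_B)+C(X_B|T),\\
I(V;TX_B)&\le I(U;S)+I(U;X_B|S),\\
I(V;T)&\le I(V;T|S)+I(S;T)\le I(U;X_B|S)+I(S;T).
\end{align*}
Combining these gives
\[
\sum_{i\in B}I(U;X_i)\le I(U;S)+kI(U;X_B|S)+(k-1)I(S;T)+C(X_B|T).
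\]
Sum over the blocks. The inequality follows from $I(U;SX^n)=I(U;X^n)$ and
\[
\sum_BI(U;X_B|S)\le I(U;X^n|S)+C(X^n|S),\qquad \sum_BC(X_B|T)\le C(X^n|T).
\]

If $0<k'<k$, then $\|\one/k'\|_2>1$. By Proposition \ref{prop:outer}, with $[n]$ as a hyperedge, there are variables for which the right side vanishes and $\sum_iI(U;X_i)>k'I(U;X^n)$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:finite}}\label{app:finite}

Suppose that \eqref{eq:L1}--\eqref{eq:L3} has a solution. Its profiles satisfy (C1) and (C2). If $\ell_c(F)<\infty$, then $F\subseteq F_c$. If $c$ ends in $F$, then $ms_c\le\ell_c(F)$, so $\ell_c$ is its own partner. Otherwise $\ell_{(c,F)}$ is a partner. This proves (C3).

Conversely, let $\cL$ be a certificate. A partner can always be chosen with $s'\le s$. Indeed, if a partner has $s'>s$, then $ms\le\ell(F)$ and $\ell$ is its own partner. Let $\ell^*_\varnothing$ be a profile satisfying (C1). Recursively, let $\ell^*_{(c,F)}$ be such a partner of $\ell^*_c$ on $F$. By induction, the entries $a^*_{c,i}$ are finite for $i\in F_c$.

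Put $\ell_\varnothing=\ell^*_\varnothing$, and treat the other chains in order of increasing length. For $d=(c,F)$, we have $\ell^*_d(F)\le\ell^*_c(F)\le\ell_c(F)$. Obtain $\ell_d$ from $\ell^*_d$ by increasing one entry $a_i$ with $i\in F$ until $\ell_d(F)=\ell_c(F)$, and setting the entries outside $F$ to $\infty$. The resulting profiles satisfy \eqref{eq:L1}--\eqref{eq:L3}.

Thus $W_m(\cE)$ is a projection of a rational polyhedron. It is bounded because $w_i\le\ell_\varnothing(\{i\})\le1$.

\section{Proof of Theorem \ref{thm:exact}(i)}\label{app:suff}

The single profile $(0,\e_i)$ is a certificate for $\e_i$, so $\lambda\in[0,1]^n$. Let $P$ be the joint law of a covered tuple and its coverings.

\emph{Step 1: events.} Let $A_i$ be an event determined by $X_i$, and put $A_F=\bigcap_{i\in F}A_i$. Suppose that $P(A_{[n]})>0$. We claim that
\begin{equation}\label{eq:events}
\sum_i\lambda_i\log\frac1{P(A_i)}\le h:=\log\frac1{P(A_{[n]})}.
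\end{equation}
This is trivial if $h=0$, so assume $h>0$.

For $j\in[m]$ and a distribution $\nu\ll P_{S_j}$, define a profile $\ell_{j,\nu}$ by
\[
s=D(\nu\|P_{S_j}),\qquad a_i=\sum_{\sigma:\,\nu(\sigma)>0}\nu(\sigma)\log\frac1{P(A_i|S_j=\sigma)}.
\]
For $F\in\cE$, conditional independence and the chain rule for divergence give
\begin{equation}\label{eq:var}
\ell_{j,\nu}(F)=\min\{D(Q\|P):\ Q(A_F)=1,\ Q_{S_j}=\nu\}.
\end{equation}
When the value is finite, it is attained by $Q=\sum_\sigma\nu(\sigma)P(\,\cdot\,|S_j=\sigma,A_F)$. Since the coverings are independent under $P$, every $Q$ also satisfies
\begin{equation}\label{eq:indep}
\sum_jD(Q_{S_j}\|P_{S_j})\le D(Q\|P).
\end{equation}

We check that the profiles $\ell_{j,\nu}/h$ form a certificate for $w_i=h^{-1}\log(1/P(A_i))$.
\begin{itemize}
\item For (C1), take $Q=P(\,\cdot\,|A_{[n]})$, whose divergence from $P$ is $h$. By \eqref{eq:indep}, some $j$ has $D(Q_{S_j}\|P_{S_j})\le h/m$. By \eqref{eq:var}, $\ell_{j,Q_{S_j}}(F)\le h$ for all $F\in\cE$.
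\item For (C2), use \eqref{eq:var} and the fact that $Q(A_i)=1$ implies $D(Q\|P)\ge\log(1/P(A_i))$.
\item For (C3), let $Q$ attain \eqref{eq:var} for $\ell=\ell_{j,\nu}$. By \eqref{eq:indep}, some $j'\ne j$ satisfies $s+(m-1)D(Q_{S_{j'}}\|P_{S_{j'}})\le\ell(F)$. By \eqref{eq:var}, $\ell_{j',Q_{S_{j'}}}(F)\le\ell(F)$.
\end{itemize}
Hence $\langle\lambda,w\rangle\le1$, which is \eqref{eq:events}.

\emph{Step 2: types.} Let $p$ be the law of $X^n$, and let $K$ be the size of its support. Take $q\ll p$ with rational entries, and $N$ such that $Nq$ is integral. The tuple formed from $N$ independent copies of $X^n$ is again $(\cE,m)$-covered. Let $A_i$ be the event that the $N$ copies of $X_i$ have type $q_i$. The standard bounds on type classes give
\[
P(A_i)\le e^{-ND(q_i\|p_i)},\qquad P(A_{[n]})\ge(N+1)^{-K}e^{-ND(q\|p)}.
\]
Substitute these in \eqref{eq:events}, divide by $N$, and let $N\to\infty$. This proves \eqref{eq:KL} for rational $q$, and continuity gives it for all $q\ll p$.

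\section{Proof of Theorem \ref{thm:pair}}\label{app:pair}

\emph{Necessity.} Suppose that $w\ge0$ and a finite profile $\ell=(1/2,a)$ satisfy, for all $i\ne j$,
\begin{equation}\label{eq:pair}
a_i+a_j\le\tfrac12,\qquad w_i\le\tfrac12+a_i,\qquad w_i+w_j\le\tfrac12+2(a_i+a_j).
\end{equation}
We show that $w\in W_2(\cE)$. For each pair $F=\{i,j\}$, define a profile $\ell^F=(t,b)$ by $t=a_i+a_j$, $b_l=(w_l-t)_+$ for $l\in F$, and $b_l=\infty$ elsewhere. By \eqref{eq:pair},
\[
\ell^F(F)=\max\{t,\ w_i,\ w_j,\ w_i+w_j-t\}\le\tfrac12+t=\ell(F).
\]
Increase $b_i$ until equality holds. Then $\ell^F$ is a partner of $\ell$ on $F$. It is also its own partner on $F$, since $2t\le\frac12+t$. The profile $(0,w)$ is a partner for every profile on every singleton, and it is its own partner on pairs. So $\ell$, the profiles $\ell^F$ and $(0,w)$ form a certificate.

Conditions \eqref{eq:pair} hold for $w=\frac34\one$ with $a=\frac14\one$. They also hold for
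\[
w=\e_i+\tfrac12\e_j\qquad\text{and}\qquad w=\e_i+\tfrac14\sum_{l\ne i}\e_l,
\]
both with $a=\frac12\e_i$. By Theorem \ref{thm:exact}(ii), the three families of constraints are necessary.

\emph{Sufficiency.} Take a certificate for $w$, and let $\ell=(s,a)$ satisfy (C1). Then $w_i\le1$ and $w_i+w_j\le s+\ell(\{i,j\})\le3/2$. A partner $\ell'$ of $\ell$ on $\{j,l\}$ gives
\[
w_j+w_l\le s'+\ell'(\{j,l\})\le s+2(a_j+a_l).
\]
For distinct $i,j,l$, it follows that
\[
4w_i+w_j+w_l\le s+2\ell(\{i,j\})+2\ell(\{i,l\})\le\tfrac92.
\]
By Theorem \ref{thm:exact}(i), $\fG_2(\cE)$ contains the points $\e_i$, $\frac23(\e_i+\e_j)$ and $\frac29(4\e_i+\e_j+\e_l)$.

Let $\lambda$ satisfy the stated constraints, with largest coordinate $\lambda_1$. If $\lambda_1\le2/3$, then $\lambda$ is a convex combination of vectors $\frac23\e_B$ with $|B|\le2$. Otherwise put
\[
u=2(1-\lambda_1),\qquad v=\min\{\lambda_1-\tfrac23,\ u\},
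\]
taking $v=0$ instead if $n=2$. The remaining coordinates lie in $[0,u]$ and have sum at most $u+v$. Every vertex of the polytope defined by these conditions is dominated by some $u\e_j+v\e_l$ with $j\ne l$, where the second term is omitted if $n=2$. Finally,
\[
\lambda_1\e_1+u\e_j+v\e_l=\frac{9v}2\cdot\frac29(4\e_1+\e_j+\e_l)+\frac{3(u-v)}2\cdot\frac23(\e_1+\e_j)+(\lambda_1-u-3v)\e_1 .
\]
The three weights are nonnegative and sum to $1$. Since $\fG_2(\cE)$ is convex and closed under decreasing coordinates, it contains $\lambda$.

\end{document}
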